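# Is a Correlated Triple Easier to Find than a Correlated Pair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $K$ Gaussian arms, $h$ are much more correlated with one another than any other two arms are. We ask how much the size $h$ helps in finding them. If the other arms are equicorrelated, a triple takes markedly fewer samples than a pair. We show that against an arbitrary background this advantage almost disappears, and we determine what remains. For $h\ge3$, with $m$ sample vectors and correlation ratio $R$, the minimax probability of error is $K^2R^{-m/2}\exp(-\Theta(\sqrt{m\log h\log K}))$, capped at a constant, provided that $m\log h$ is at most a small multiple of $\log K$. The last factor has the shape of Behrend's bound for progression-free sets, and we prove it from both sides.

## 1 Introduction

We work in the *most correlated arms* model of Liu and Bubeck (2014). The vectors $X^t=(X_{1,t},\dots,X_{K,t})$, $t\ge1$, are i.i.d. centered Gaussian. Their unknown covariance $\Sigma=(\sigma_{j\ell})$ has unit diagonal and nonnegative entries. An agent must find the set $S^*$ of $h$ arms with the largest sum of mutual correlations. Arms in $S^*$ are *optimal* and the others are *suboptimal*. Given $m$ full sample vectors, the *naive policy* returns an $h$-set $\hat S$ that maximizes the sum of the difference-based estimates
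$$\hat\sigma_{j,\ell,m}=1-\frac1{2m}\sum_{t=1}^m(X_{j,t}-X_{\ell,t})^2 .$$

For $R>1$, let $\mathcal M(K,h,R)$ be the class of matrices $\Sigma$ such that, for some $\beta>0$,
$$1-\sigma_{j\ell}\le\beta/R\ \text{ for } j,\ell\in S^*,\qquad 1-\sigma_{j\ell}\ge\beta\ \text{ for all other } j\ne\ell .$$
The suboptimality ratio $R_{(h+1),\Sigma}$ of Liu and Bubeck is at least $R$ on this class. Their lower bound instance belongs to it with $R=R_{(h+1),\Sigma}$. Let $\mathcal E=\mathcal E(K,h,m,R)$ be the minimax probability of error over $\mathcal M(K,h,R)$ from $m$ full sample vectors. With $\alpha(R)=\frac12(\log R-1+1/R)$, their results give
$$\tfrac14e^{-Cm\alpha(R)}\le\mathcal E\le K^2e^{-cm\alpha(R)} .$$
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $c_0$ is a sufficiently small one.

The factor $K^2$ counts the pairs of arms that might look correlated by accident. A false triple needs three such accidents at once, so one expects triples to be much easier to find. This is so when the suboptimal arms are equicorrelated: for large $R$, about $\frac32\log K/\alpha(R)$ vectors then suffice for $h=3$, whereas the bound over pairs asks for $2\log K/\alpha(R)$. *Does the advantage survive when the background correlations are arbitrary?*

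Very little of it does. Put
$$\Delta=\min\Big\{\log K,\ \sqrt{m\log h\log K}\Big\}.$$
In Section 3 we prove that for $h\ge3$, $m\log h\le c_0\log K$ and every $R>1$,
$$\tfrac12\min\big\{1,\ K^2e^{-C\Delta}R^{-m/2}\big\}\ \le\ \mathcal E\ \le\ K^2e^{-c\Delta}R^{-m/2}.$$
The naive policy attains the upper bound. The proof rests on a dimension-free count of nearly collinear points, given in Section 2.

In Section 4 we deduce that, for fixed $h\ge3$, fixed large $R$ and $K\to\infty$, the number of sample vectors needed is
$$\left(2-\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log h}{\log R}}\Big\}\Big)\right)\frac{\log K}{\alpha(R)} .$$
As $R\to\infty$, the coefficient tends to $2$ if $\log h/\log R\to0$, and we show that it tends to $1$ if $\log h/\log R\to\infty$. Thus the size of the subset matters to first order only once it is polynomial in $R$. In Section 5 we show that one round of adaptivity achieves the coefficient $1$ for every $h$. Section 6 lists what remains open.

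**Remark:** A condition on all pairs is what makes the question one about $h$ arms. The condition $R_{(h+1),\Sigma}\ge R$ alone permits groups of $h-1$ identical suboptimal arms, and then a single accident creates a false $h$-set.

### Related Work

Arias-Castro, Bubeck and Lugosi (2015) and Castro, Lugosi and Savalle (2014) study a correlated subset among otherwise independent coordinates. The effect studied here comes from dependence in the background and is absent from that model. The difference-based estimator is a random projection in the sense of Johnson and Lindenstrauss (1984), so our question concerns multiple collisions under a random linear map. Over finite fields such collisions are studied in linear hashing (Alon et al., 1999; Jaber, Kumar and Zuckerman, 2025).

Ai, Dvir, Saraf and Wigderson (2014) show that a set of bounded aspect ratio with many nearly collinear triples is close to a low-dimensional subspace. Combined with a volume bound, this saves a power of $\log K$ over the trivial count $K^2$. We need, and prove, a saving of a power of $K$.

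Several of our ideas come from additive combinatorics. Reading collinear triples as additive relations is the method of Bourgain and of Katz and Tao (1999) for the Kakeya problem. Our Lemma 3 uses the Balog–Szemerédi–Gowers argument and Ruzsa-type counting. It also follows the principle of Bukh (2008) that a dilation costs only the logarithm of its ratio. The closest result in spirit is that of Tao (2025), who shows that the three-slope sum-difference exponent at a rational of height $H$ is $2-\Theta(1/\log H)$. That result concerns exact relations with fixed slopes, whereas ours are approximate, have arbitrary slopes, and must gain from $h$. In the lower bound, the choice of dimension for the grid follows Behrend (1946).

## 2 Counting Nearly Collinear Points

A subset of a Euclidean space is *separated* if its points are at mutual distance at least $1$. In this section $P$ is a separated set of at most $K$ points, in any dimension. We fix $D\ge200$ and put $\eta=D^{-3}$.

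For $\lambda\in[0,1]$, a triple $(x,y,z)$ of distinct points of $P$ is *$\lambda$-aligned* if its diameter is at most $D$ and
$$\|y-\lambda x-(1-\lambda)z\|\le3\eta .$$
Then $1\le\|y-z\|\le\lambda D+3\eta$, so $\lambda\ge1/(2D)$. Likewise $1-\lambda\ge1/(2D)$. Since $12D\eta<1$, *any two entries of a $\lambda$-aligned triple determine the third.*

### 2.1 Contractions

**Lemma 1.** *Let $V$ be a finite separated set, let $0<\kappa\le1/2$, and let $f_1,\dots,f_n$ be maps from subsets of $V$ to $V$. Suppose that:*

- *for each $i$ there is a vector $w_i$ with $\|f_i(x)-\kappa x-w_i\|\le\kappa/8$ on the domain of $f_i$;*
- *each domain has diameter at most $D'$;*
- *each point of $V$ lies in at least $t$ domains.*

*If $k\ge1$ and $\kappa^kD'\le1/2$, then $|V|\,t^k\le n^k$.*

**Proof.** The distance $\|f_i(x)-f_i(x')\|$ differs from $\kappa\|x-x'\|$ by at most $\kappa/4$. Hence each $f_i$ is injective, and a composition of $k$ of the maps has an image of diameter at most $\kappa^kD'+\kappa/2<1$. The domain of such a composition therefore has at most one point. There are $n^k$ sequences of $k$ maps, and each point of $V$ lies in the domain of at least $t^k$ of them. ∎

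### 2.2 Quadruples and Triples

Four points on a line give a contraction whose factor is a cross-ratio.

**Lemma 2.** *Let $\lambda\le1/2$, $\mu\in[0,1]$ and $\lambda^k\le1/(4D)$. Let $T$ be the number of pairs $(x,y)$ for which there are $p,q$ such that $(x,y,p)$ is $\lambda$-aligned and $(y,x,q)$ is $\mu$-aligned. Then $T\le2K^{2-1/(2k+1)}$.*

**Proof.** Assume $T>0$, and view the pairs as the edges of a bipartite graph on two copies of $P$. Repeatedly delete vertices of degree less than $t=T/(2K)$. This removes fewer than $T$ edges, so a nonempty graph of minimum degree at least $t$ remains. Its left side $V$ has at least $t$ points.

For $(p,q)\in P^2$ and $x,x'\in V$, set $f_{p,q}(x)=x'$ if, for some $y$, the triple $(x,y,p)$ is $\lambda$-aligned and $(y,x',q)$ is $\mu$-aligned. Here $x,p,q$ determine $y$ and $x'$. So the map is well defined, and the walks $x,y,x'$ in the graph place each $x\in V$ in at least $t^2$ domains. The domain of $f_{p,q}$ lies within distance $D$ of $p$. With $\kappa=\lambda\mu\ge1/(4D^2)$,
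$$\|f_{p,q}(x)-\kappa x-\mu(1-\lambda)p-(1-\mu)q\|\le6\eta\le\kappa/8 .$$
Lemma 1 with $D'=2D$ gives $t^{2k+1}\le K^{2k}$. ∎

Three points have no cross-ratio, so we build the contraction by additive means.

**Lemma 3.** *For each $\lambda$, the number of $\lambda$-aligned triples is at most $CK^{2-c/\log D}$.*

**Proof.** We use the following observation twice.

(∗) If every vector of a set $Y$ is within distance $r$ of at least $J$ members of a finite indexed family $Q$, then $Y$ has a $2r$-net of size at most $|Q|/J$.

Indeed, a maximal subset of $Y$ with mutual distances greater than $2r$ is such a net.

We may assume that $|P|=K$ and that there are $\delta K^2>0$ aligned triples. The dilates $A=2D\lambda P$, $B=2D(1-\lambda)P$ and $Z=2DP$ are separated. Each aligned triple $(x,y,z)$ gives an edge $(a,b)=(2D\lambda x,\,2D(1-\lambda)z)$ such that $a+b$ is within $\epsilon=6/D^2$ of $Z$. These $\delta K^2$ edges are distinct.

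By Lemma 12(a), there are $A'\subset A$ and $B'\subset B$, each of size at least $\delta K/8$, such that every $a\in A'$ is joined to every $b\in B'$ by at least $c\delta^5K^2$ walks of length three. An edge comes from two points of $P$ at distance at most $D$, so $A'$ has diameter at most $12D^2$.

**Step One:** We find a large set with few differences. A walk $a,b_1,a_1,b$ gives points $z_1,z_2,z_3\in Z$ within $\epsilon$ of $a+b_1$, $a_1+b_1$ and $a_1+b$. Thus $a+b$ is within $3\epsilon$ of $z_1-z_2+z_3$. Given $a$ and $b$, the triple $(z_1,z_2,z_3)$ determines the walk. By (∗), $A'+B'$ has a $6\epsilon$-net $F$ with $|F|\le C\delta^{-5}K$.

Some $f\in F$ is within $6\epsilon$ of $a+b$ for at least $|A'||B'|/|F|$ pairs $(a,b)\in A'\times B'$. In these pairs $a$ determines $b$, so their first entries form a set $U\subset A'$ with $|U|\ge c\delta^7K$. Let $u,u'\in U$, and let $b'$ be the partner of $u'$. Then $u-u'=(u+b')-(u'+b')$ is within $12\epsilon$ of a point of $F-f$. Fix such a point and call it $\psi(u,u')$.

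**Step Two:** We pass from differences to the combinations $2y-x$. Call a pair in $U^2$ *popular* if its $\psi$-value is taken by at least $J=|U|^2/(2|F|)$ pairs. At least half of all pairs are popular. So for some $u_0\in U$, the set $V=\{y\in U:(y,u_0)\text{ is popular}\}$ has at least $|U|/2$ points.

Let $x,y\in V$, and let $(u,u')$ be any of the at least $J$ pairs with $\psi(u,u')=\psi(y,u_0)$. Then $y-u_0$ is within $24\epsilon$ of $u-u'$. Hence $2y-x$ is within $24\epsilon$ of $u_0+(y-u')+(u-x)$, and within $48\epsilon$ of
$$u_0+\psi(y,u')+\psi(u,x).$$
Given $x$ and $y$, the two values $\psi(y,u')$ and $\psi(u,x)$ determine $(u,u')$. By (∗), the set $\{2y-x:x,y\in V\}$ has a $96\epsilon$-net $F'$ with $|F'|\le|F|^2/J\le C\delta^{-29}K$.

**Step Three:** For $w\in F'$ and $x,y\in V$, set $f_w(x)=y$ if $\|2y-x-w\|\le96\epsilon$. These maps are well defined, and each $x\in V$ lies in at least $|V|$ domains. Since $48\epsilon\le1/16$, Lemma 1 applies with $\kappa=1/2$ and $k=\lceil\log_2(24D^2)\rceil$. It gives $|V|^{k+1}\le|F'|^k$, and so $K\le(C\delta^{-36})^{k+1}$. Therefore $\delta\le CK^{-1/(36(k+1))}$. ∎

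### 2.3 Thin Sets

Call a subset of $P$ *thin* if its diameter is at most $D$ and each of its points is within $\eta$ of the line through any two others.

**Theorem 4.** *For every $h\ge3$ there is a family of at most*
$$CD^8K^{2-c\min\{1,\ \log h/\log D\}}$$
*pairs of distinct points of $P$ such that every thin set of $h$ points contains one of these pairs.*

**Proof.** Project a thin set onto the line through two of its points, and write $\bar x$ for the projection of $x$. The projections are distinct, so they order the set. If $y$ lies between $x$ and $z$, then $(x,y,z)$ is $\lambda$-aligned, where $\lambda$ is $\|\bar y-\bar z\|/\|\bar x-\bar z\|$ rounded down to a multiple of $D^{-4}$. Indeed, projecting costs $2\eta$ and rounding costs $\eta$. There are at most $2D^4$ possible values of $\lambda$, so Lemma 3 settles the case $h\le5$.

Let $h\ge6$. Take consecutive points $y,p$ whose projections have the smallest gap, named so that at least $(h-2)/2$ other points lie on the side of $y$. Let $q$ be the outermost point on that side and let $x$ be its neighbor. The four points occur in the order $q,x,y,p$, and at least $(h-2)/2$ gaps lie between $x$ and $p$.

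Hence $(x,y,p)$ is $\lambda$-aligned with $\lambda\le3/h$, and $(y,x,q)$ is $\mu$-aligned, where $(\lambda,\mu)$ takes at most $4D^8$ values. For each value apply Lemma 2 with $k=\lceil\log(4D)/\log(h/3)\rceil$. ∎

## 3 Non-Adaptive Sampling Setting

Let $\Sigma\in\mathcal M(K,h,R)$, and choose vectors $v_1,\dots,v_K$ with Gram matrix $\Sigma/(2\beta)$. From now on $G$ denotes a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries. We may realize the sample as $X_{j,t}=\sqrt{2\beta m}\,(Gv_j)_t$. Then
$$\|v_j-v_\ell\|^2=\frac{1-\sigma_{j\ell}}\beta,\qquad\|Gv_j-Gv_\ell\|^2=\frac{1-\hat\sigma_{j,\ell,m}}\beta .$$
Optimal arms are within $R^{-1/2}$ of each other, and all other distances are at least $1$. We call $Gv_j$ the *image* of arm $j$. Note that for $h\ge3$ and $m\le c_0\log K$,
$$\Delta/m\ \ge\ \sqrt{(\log K)/m}\ \ge\ c_0^{-1/2}.\tag{1}$$

### 3.1 Upper Bound

Call an event *convex* if it says that $G$ lies in a given closed convex set that is symmetric about the origin.

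**Theorem 5.** *Let $P$ be a separated set of at most $K$ points, and let $h\ge3$, $m\le c_0\log K$ and $r>0$. The event that $G$ maps some $h$ points of $P$ to a set of diameter at most $r$ is covered by finitely many convex events whose probabilities sum to at most $K^2e^{-c\Delta}r^m$.*

**Proof.** Let $c_1\le1$ be a valid value of $c$ in Theorem 4. Put $a=c_1/10$ and $D=e^{a\Delta/m}$, so that $D\ge200$ by (1). Since $\Delta\le\log K$ and $\Delta^2\le m\log h\log K$, we have
$$\min\{1,\log h/\log D\}\log K\ge\Delta .$$
The family in Theorem 4 therefore has at most $CK^2e^{8a\Delta-c_1\Delta}\le K^2e^{-a\Delta}$ pairs.

Put $p=(\sqrt e\,r)^m$ and $\xi=K^2e^{-a\Delta}p$. Every $h$-subset of $P$ contains a configuration of one of the three kinds below. For each configuration, the event that its image has diameter at most $r$ is convex. Lemma 10 bounds the total probability for each kind.

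- Pairs at distance greater than $D$ contribute at most $K^2D^{-m}p=\xi$.
- Pairs from the family of Theorem 4 contribute at most $\xi$.
- Triples with one point farther than $\eta$ from the line through the other two contribute at most $K^3\eta^{-m}p^2=\xi^2e^{5a\Delta}/K\le\xi^2$.

If $\xi\le1$, the sum is at most $3\xi$. If $\xi>1$, use the whole space as the cover. Finally, $3e^{m/2}\le e^{a\Delta/2}$ by (1). ∎

**Theorem 6.** *Let $h\ge3$, $m\le c_0\log K$ and $\Sigma\in\mathcal M(K,h,R)$. The naive policy satisfies*
$$\mathbb P_\Sigma(\hat S\ne S^*)\le K^2e^{-c\Delta}R^{-m/2}.$$

**Proof.** Let $\tau$ be the larger of $R^{-1/2}$ and the diameter of the image of $S^*$. Fix $j_0\in S^*$ and put $h'=\lfloor3h/4\rfloor+1\ge3$. Let $E(r)$ be the event that some suboptimal arm has its image within $r$ of $Gv_{j_0}$, or that some $h'$ suboptimal arms have images of diameter at most $r$.

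**Step One:** We show that $\hat S\ne S^*$ implies $E(4\tau)$. Suppose that the first alternative fails. Then every suboptimal image is farther than $2\tau$ from every optimal image. Let $B=\hat S\setminus S^*$ and $b=|B|\ge1$. Comparing $\hat S$ with $S^*$ and cancelling their common pairs gives
$$4b(h-b)\tau^2+\sum_{\{j,\ell\}\subset B}\|Gv_j-Gv_\ell\|^2\le\Big(b(h-b)+\binom b2\Big)\tau^2 .$$
This forces $b>6(h-b)$, that is, $b>6h/7$. It also shows that the squared distances from the images of $B$ to their centroid sum to less than $b\tau^2/2$. So more than $7b/8>3h/4$ of these images are within $2\tau$ of the centroid, and the second alternative holds.

**Step Two:** We deal with the randomness of $\tau$. The suboptimal arms form a separated set, and $\log h'\ge\frac12\log h$. The first alternative in $E(r)$ is a union of convex events of total probability at most $K(\sqrt e\,r)^m$. By Theorem 5 and (1), $E(r)$ is therefore covered by convex events of total probability at most $\Phi r^m$, where $\Phi=K^2e^{-c\Delta}$.

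The event $\{\tau\le t\}$ is empty or convex. Applying the Gaussian correlation inequality (Lemma 12(b)) to each event of the cover gives
$$\mathbb P\big(E(r)\cap\{\tau>t\}\big)\le\Phi r^m\,\mathbb P(\tau>t).$$
Splitting according to $2^i<\tau\le2^{i+1}$, we obtain
$$\mathbb P_\Sigma(\hat S\ne S^*)\le\sum_{i\in\mathbb Z}\Phi\,(8\cdot2^i)^m\,\mathbb P(\tau>2^i)\le2\cdot8^m\,\Phi\,\mathbb E\tau^m .$$

Let $Y=R\tau^2$ and $\theta=12(\log K)/m\ge2$. The chi-square moment generating function gives $\mathbb Ee^{mY/4}\le K^22^{m/2}\le K^3$. Also $Y^{m/2}\le\theta^{m/2}(1+e^{m(Y-\theta)/4})$. Hence $\mathbb E\tau^m\le2(\theta/R)^{m/2}$, and the error is at most $4(64\theta)^{m/2}\Phi R^{-m/2}$.

By (1), $\Delta/m\ge\sqrt{\theta/12}$ and $\theta\ge12/c_0$. So $4(64\theta)^{m/2}\le e^{c\Delta/2}$ when $c_0$ is small. ∎

### 3.2 Lower Bound

The hard background has almost $K^2$ lines, each through $h$ arms. Under each hypothesis one direction is nearly collapsed, which makes the arms of exactly one line highly correlated.

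**Theorem 7.** *Let $h\ge3$, $m\log h\le c_0\log K$ and $R>1$. Then*
$$\mathcal E\ge\tfrac12\min\big\{1,\ K^2e^{-C\Delta}R^{-m/2}\big\}\qquad\text{and}\qquad(1-\mathcal E)^2\le K^{-2}e^{C\Delta}R^{m/2}.$$

**Proof.** Here $\Delta=\sqrt{m\log h\log K}\ge m\log h$. Put
$$d=\Big\lceil\frac{\Delta}{\log h}\Big\rceil,\qquad L=\Big\lfloor\frac{(K/h)^{1/d}}{3h}\Big\rfloor,\qquad M=4h^2L,\qquad s^2=\frac1{48RM^4}.$$
We have $d\ge2$ and $(\log h)/(2\sqrt{c_0})\le(\log K)/d\le\Delta/m$. In particular $L\ge1$.

Let $\Lambda\subset\mathbb R^d$ be the lattice of Lemma 12(c), and let $\Lambda_t$ be its set of points of norm at most $t$. For $t\ge1$,
$$(t/2)^d\le|\Lambda_t|\le(3t)^d .$$
The upper bound is by volume. For the lower bound, averaging shows that some ball of radius $t/2$ contains at least $(t/2)^d$ lattice points, and we translate one of them to the origin. With $N=|\Lambda_L|^2$, it follows that
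$$N\ge(K/h)^2(12h)^{-2d}\ge K^2e^{-C\Delta},\qquad M^m\le e^{C\Delta}.\tag{2}$$

**Step One:** We construct $N$ instances. Label arms by the pairs $(j,x)$ with $0\le j<h$ and $x\in\Lambda_{hL}$. This uses at most $h(3hL)^d\le K$ arms. For $a,b\in\Lambda_L$ put
$$w=Mb-a,\qquad S_w=\{(j,a+jb):0\le j<h\}.$$
The $N$ vectors $w$ are distinct points of $\Lambda$ of norm at most $M^2/2$, and the sets $S_w$ are distinct.

Let $g\in\mathbb R^d$, $\zeta$ and the $\xi_{j,x}$ be independent standard Gaussians. Under hypothesis $w$, set
$$y=\langle g,w\rangle+s\zeta,\qquad W_{j,x}=\frac{\langle g,x\rangle+y}{M+j}+s\,\xi_{j,x}.$$
The unlabelled arms receive further independent standard Gaussians. In terms of the offset $u=x-a-jb\in\Lambda_{2hL}$,
$$W_{j,x}=\langle g,b\rangle+\frac{\langle g,u\rangle+s\zeta}{M+j}+s\,\xi_{j,x}.$$

The arms of $S_w$ are those with $u=0$. The mean squared difference of two of them is less than $3s^2$.

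Now take two distinct labelled arms $(j,x)$ and $(j',x')$, not both in $S_w$, with offsets $u$ and $u'$. We claim that $\|(M+j')u-(M+j)u'\|\ge1$. If $u\ne u'$, this norm is at least $M-4h(h-1)L\ge1$. If $u=u'$, then $j\ne j'$ and $u\ne0$, and the norm is $|j-j'|\,\|u\|\ge1$. The mean squared difference of the two arms is therefore at least
$$\Big\|\frac u{M+j}-\frac{u'}{M+j'}\Big\|^2\ge\frac1{16M^4}=3Rs^2 .$$
The same bound clearly holds for pairs that involve an unlabelled arm.

So Lemma 11 applies. Moreover, $W$ can be simulated from $(g,y)$ without knowing $w$. Hence $\mathcal E\ge\mathcal B$, where $\mathcal B$ is the Bayes error for recovering a uniformly random $w$ from $m$ independent copies of $(g,y)$.

**Step Two:** We bound $1-\mathcal B$. Let $P_w$ be the law of $(g,y)$, and let $Q$ be the law under which $y\sim\mathcal N(0,M^4)$ is independent of $g$. Then $dP_w/dQ\le(M^2/s)\exp(y^2/(2M^4))$. Under $P_w$ the variance of $y$ is at most $M^4/2$, so
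$$\mathbb E_Q(dP_w/dQ)^2=\mathbb E_{P_w}(dP_w/dQ)\le\sqrt2M^2/s .$$
For any estimator $\hat w$, two applications of Cauchy–Schwarz give
$$\frac1N\sum_wP_w^{\otimes m}(\hat w=w)\le\frac1N\sum_w\sqrt{(\sqrt2M^2/s)^m\,Q^{\otimes m}(\hat w=w)}\le\sqrt{\frac{(\sqrt2M^2/s)^m}N}.$$
Write $\nu=K^2R^{-m/2}$. By (2), $(1-\mathcal B)^2\le e^{C_1\Delta}/\nu$ for a universal $C_1$. This is the second claim.

**Step Three:** We bound $\mathcal B$ when it is small. After rescaling, the data are $G$ and $Gw+\mathcal N(0,s^2I_m/m)$. Fix an estimator and condition on $G$. Call $w$ *crowded* if $\|Gw-Gw'\|\le s$ for some hypothesis $w'\ne w$. Call $w$ *bad* if the conditional probability of error under $w$ is at least $\frac14e^{-2m}$.

Two hypotheses whose images are within $2s$ have divergence at most $2m$, so one of them is bad by Lemma 12(d). A crowded hypothesis that is not bad therefore has a bad one within distance $s$, and no two such hypotheses share it. Hence the bad hypotheses are at least half as numerous as the crowded ones, and
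$$\mathcal B\ge\tfrac18e^{-2m}\min_w\mathbb P(w\text{ is crowded}).$$

Fix $w$. The differences $w'-w$ are nonzero lattice vectors of norm at most $M^2$, and a line through the origin contains at most $2M^2$ of these. So we can choose $J\ge N/(4M^2)$ pairwise non-parallel differences $z$.

By Lemma 10, each event $\{\|Gz\|\le s\}$ has probability at least $p_1=\frac12(s/M^2)^m$. Two of the chosen vectors span a parallelogram of area at least $\sqrt3/2$, by Lemma 12(c). By Lemma 10 again, two of the events occur together with probability at most $p_2=(4s^2)^m$. The second moment inequality and (2) now give
$$\mathbb P(w\text{ is crowded})\ge\tfrac12\min\{Jp_1,\ p_1^2/p_2\}\ge e^{-C\Delta}\min\{\nu,1\}.$$
Thus $\mathcal B\ge e^{-C\Delta}\min\{\nu,1\}$.

If $\nu\ge4e^{C_1\Delta}$, Step Two gives $\mathcal B\ge1/2$. Otherwise $\min\{\nu,1\}\ge\nu e^{-C_1\Delta}/4$. The first claim follows in both cases. ∎

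**Remark:** The case $m=1$, $h=3$ solves a birthday problem. Take $K$ centered jointly Gaussian variables whose differences all have variance at least $1$, and consider the shortest interval that contains three of them. For i.i.d. standard variables its length is of order $K^{-3/2}$. Over all covariances, the infimum of its median length is
$$K^{-2}e^{\Theta(\sqrt{\log K})}.$$
Theorem 5 shows that it is no smaller. Conversely, take $R^{1/2}=K^2e^{-C\Delta}$ with $C$ large. Theorem 7 gives an instance on which the naive policy fails with probability $1-o(1)$. With probability $1-o(1)$ we also have $\tau\le R^{-1/2}\log K$, and no suboptimal image lies within $4R^{-1/2}\log K$ of $Gv_{j_0}$. Step One of Theorem 6 then places three suboptimal images in an interval of length $4R^{-1/2}\log K$.

## 4 Sample Complexity as a Function of the Subset Size

Fix $h$ and $R$, and let $m^*$ be the least $m$ with $\mathcal E\le1/4$. Let $\gamma(h,R)$ stand for either the lower or the upper limit of $m^*\alpha(R)/\log K$ as $K\to\infty$. The bounds below hold for both.

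We first record the bound over pairs. Let $1<R'<R$. As $m\to\infty$ we have $\mathbb P(\tau^2>1/R')\to0$, uniformly over the class. The naive policy succeeds if $\tau^2\le1/R'$ and every pair not contained in $S^*$ has images at squared distance greater than $1/R'$. By Lemma 10,
$$\mathbb P_\Sigma(\hat S\ne S^*)\le o(1)+K^2e^{-m\alpha(R')}.\tag{3}$$

**Theorem 8.** *Let $R$ exceed a sufficiently large universal constant, and let $h\ge3$.*

*(a) With $\omega=\min\{1,\sqrt{\log h/\log R}\}$, we have $2-C\omega\le\gamma(h,R)\le2-c\,\omega$.*

*(b) For pairs, $2-C/\log R\le\gamma(2,R)\le2$.*

*(c) We have $1-C/\log R\le\gamma(h,R)\le1+C\log R/\log h+C/\log R$.*

**Proof.** We use throughout that $\log R-1\le2\alpha(R)\le\log R$.

**Step One:** We prove (a). For $u\in[1,2]$, take $m=\lfloor2u\log K/\log R\rfloor\le c_0\log K$. Then $R^{m/2}=K^{u+o(1)}$, and $\Delta/\log K$ converges to a number in $[\omega,2\omega]$. With $u=2-c\omega/2$, the bound of Theorem 6 tends to zero, so $\gamma\le u$.

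The lower bound is trivial unless $\omega$ is smaller than a universal constant. In that case $m\log h\le4\omega^2\log K\le c_0\log K$. With $u=2-3C\omega$, Theorem 7 gives $\mathcal E\ge1/2$ for large $K$. Since $\mathcal E$ is nonincreasing in $m$, we get $\gamma\ge u(1-1/\log R)\ge u-2\omega$.

**Step Two:** We prove the lower bounds in (b) and (c) by Lemma 11. Let $s^2=1/(2R)$.

- For (b), hypothesis $\{i,j\}$ gives $W$ the covariance $I-\frac12(1-s^2)(e_i-e_j)(e_i-e_j)^\top$. There are $N=\binom K2$ hypotheses.
- For (c), hypothesis $i\ge h$ gives $W$ independent coordinates, of variance $s^2$ on $[h-1]\cup\{i\}$ and $1$ elsewhere. There are $N=K-h+1$ hypotheses.

In both cases the mean squared differences equal $1/R$ inside the designated set and exceed $1$ for all other pairs. Each density is at most $1/s$ times one fixed Gaussian density. That density is the standard one in (b), and the one with variance $s^2$ on $[h-1]$ only in (c). The Bayes probability of success is therefore at most $(2R)^{m/2}/N$, which gives both bounds.

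**Step Three:** The upper bound in (b) follows from (3) by letting $R'\to R$. For (c), let $h'$ be as in Theorem 6 and put $q=\lceil\log h'/\log(5\sqrt R)\rceil$.

A separated set of $h'$ points with diameter at most $\sqrt R$ cannot lie within $1/4$ of an affine subspace of dimension less than $q$. Otherwise its projections would be at mutual distance at least $1/2$, and a volume bound would give $h'\le(5\sqrt R)^{q-1}$. So the set contains a sequence of $q+1$ points in which each point after the first is farther than $1/4$ from the affine span of its predecessors.

With probability $1-o(1)$ we have $\tau\le2/\sqrt R$. Put $p=(32\sqrt{e/R})^m$. Step One of Theorem 6 and Lemma 10 bound the error of the naive policy by
$$o(1)+Kp+K^2p^2+K^{q+1}p^q .$$
The last three terms account for a suboptimal image near $Gv_{j_0}$, a pair at distance greater than $\sqrt R$, and a sequence as above. They tend to zero when $p=o(K^{-1-1/q})$. Hence $\gamma\le(1+1/q)(1+C/\log R)$, and $1/q\le C\log R/\log h$. ∎

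If the suboptimal arms are equicorrelated, they form a regular simplex and Step Three applies with $q=h'-1$. For $h=3$ this gives the coefficient $3/2+O(1/\log R)$ quoted in the introduction.

## 5 Fixed-Budget Setting: Screening by Pairs

The arithmetic obstruction disappears when the agent may choose which arms to observe. The first stage then only has to reduce the number of false pairs to well below $K$. Figure 1 describes such a strategy.

> **Input:** $h$, $R$ and $\epsilon\in(0,1)$. Let $m=\lceil(1+\epsilon)\log K/\alpha(R)\rceil$.
>
> (1) Observe $m$ full sample vectors.
>
> (2) Keep the arms that occur in the $\lceil K^{1-\epsilon/4}\rceil$ pairs with the largest $\hat\sigma_{j,\ell,m}$.
>
> (3) Observe the kept arms in $3m$ new sample vectors.
>
> **Output:** the set chosen by the naive policy from the new observations.

**Figure 1:** A two-stage strategy.

**Theorem 9.** *Fix $h\ge2$, $R>1$ and $\epsilon\in(0,1)$, and let $K\to\infty$. The strategy in Figure 1 observes $(1+\epsilon+o(1))K\log K/\alpha(R)$ samples, and its probability of error tends to zero uniformly over $\mathcal M(K,h,R)$.*

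**Proof.** The second stage involves $o(K)$ arms, which gives the count. Choose $R'\in(1,R)$ with $(1+\epsilon)\alpha(R')\ge(1+\epsilon/2)\alpha(R)$. By Lemma 10, the expected number of pairs not contained in $S^*$ whose images are at squared distance at most $1/R'$ is at most $K^{1-\epsilon/2}$. Also $\tau^2\le1/R'$ with probability $1-o(1)$. By Markov's inequality, all of $S^*$ is kept with probability $1-o(1)$. Conditionally on this, (3) bounds the error of the second stage by $o(1)+K^{-1}$. ∎

Together with Theorem 8, this shows that adaptivity saves a factor of at least $2-o(1)$ over uniform sampling whenever $R\to\infty$ and $h=R^{o(1)}$.

## 6 Discussion

An equicorrelated background is far from the least favorable one for finding three or more correlated arms. A lattice background makes the problem nearly as hard as finding a pair. Theorem 6 shows that no background does worse, up to the constant in front of $\Delta$. We have not determined this constant, and we do not know whether it is the same for the naive policy and for the best policy.

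The hard instances have all their correlations close to $1$, because three separated points of a sphere can be nearly collinear only at a scale where the sphere is nearly flat. It would be interesting to know the risk when $\beta$ is bounded below, in which case circles should take the place of lines. Finally, our lower bounds concern full sample vectors. We leave open whether a non-adaptive design that observes some arms more often than others can match the adaptive coefficient $1$.

## References

- A. Ai, Z. Dvir, S. Saraf and A. Wigderson. Sylvester–Gallai type theorems for approximate collinearity. *Forum of Mathematics, Sigma*, 2014. arXiv:1211.0331.
- N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank and G. Tardos. Linear hash functions. *Journal of the ACM*, 1999.
- E. Arias-Castro, S. Bubeck and G. Lugosi. Detecting positive correlations in a multivariate sample. *Bernoulli*, 2015.
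- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 1946.
- B. Bukh. Sums of dilates. *Combinatorics, Probability and Computing*, 2008.
- J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
- R. M. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory*, 2014. arXiv:1311.5366.
- J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011. arXiv:0909.3271.
- M. Jaber, V. M. Kumar and D. Zuckerman. Linear hashing is optimal. arXiv:2505.14061, 2025.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
- N. H. Katz and T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Mathematical Research Letters*, 1999.
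- C.-Y. Liu and S. Bubeck. Most correlated arms identification. *COLT*, 2014. arXiv:1404.5903.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.
- T. Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. arXiv:2511.15135, 2025.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical Lemmas

**Lemma 10 (Small balls).** *Let $u_1,\dots,u_q$ be linearly independent, and let $\ell_i$ be the distance from $u_i$ to the span of $u_1,\dots,u_{i-1}$. Then*
$$\mathbb P\big(\max_i\|Gu_i\|\le r\big)\le\prod_{i=1}^q(\sqrt e\,r/\ell_i)^m .$$
*If $0<r\le\|u\|$, then $\mathbb P(\|Gu\|\le r)\ge\frac12(r/\|u\|)^m$. If $\|u\|\ge1$ and $\theta\ge1$, then $\mathbb P(\|Gu\|^2\le1/\theta)\le e^{-m\alpha(\theta)}$.*

**Proof.** Given $Gu_1,\dots,Gu_{i-1}$, the vector $Gu_i$ is Gaussian with covariance $\ell_i^2I_m/m$. Its density is at most $(m/(2\pi\ell_i^2))^{m/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$. This gives the first bound.

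The density of $Gu$ decreases radially, so $\mathbb P(\|Gu\|\le r)\ge(r/\|u\|)^m\,\mathbb P(\chi^2_m\le m)$, and the last probability is at least $1/2$. The third bound is the Chernoff bound for the lower tail of $\chi^2_m$, as in Liu and Bubeck (2014). ∎

**Lemma 11 (Normalizing the variances).** *Consider finitely many centered Gaussian laws for $W\in\mathbb R^K$ with invertible covariances, labelled by distinct $h$-sets $S$. Suppose that under the law labelled $S$,*
$$\min_{j\ne\ell,\ \{j,\ell\}\not\subset S}\mathbb E(W_j-W_\ell)^2>R\max_{j,\ell\in S}\mathbb E(W_j-W_\ell)^2 .$$
*Then $\mathcal E(K,h,m,R)$ is at least the Bayes error for recovering a uniformly random label from $m$ independent copies of $W$.*

**Proof.** Let $Z$ be an independent standard Gaussian, and put
$$X_j=(1-\epsilon^2\,\mathbb EW_j^2)^{1/2}Z+\epsilon W_j .$$
These variables have unit variance, and $2(1-\sigma_{j\ell})=\epsilon^2\,\mathbb E(W_j-W_\ell)^2+O(\epsilon^4)$. For small $\epsilon$, their covariance lies in $\mathcal M(K,h,R)$ with $S^*=S$.

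Given $Z$, the vector $X$ is obtained from $Z\mathbf 1+\epsilon W$ by shifting $W$ by a vector of norm $O(\epsilon|Z|)$. Since $W$ has an invertible covariance, the total variation distance between the laws of $X$ and $Z\mathbf 1+\epsilon W$ is $O(\epsilon)$. The latter vector can be simulated from $W$ without knowing the label. Let $\epsilon\to0$. ∎

**Lemma 12 (Quoted results).**

*(a) (Fox and Sudakov, 2011, Lemma 5.2.) A bipartite graph with parts $A,B$ of size $K$ and $\delta K^2$ edges has subsets $A'\subset A$ and $B'\subset B$, each of size at least $\delta K/8$, with at least $2^{-12}\delta^5K^2$ walks of length three between every $a\in A'$ and every $b\in B'$.*

*(b) (Royen, 2014.) For a centered Gaussian measure $\mu$ on $\mathbb R^n$ and closed convex sets $E,F$ symmetric about the origin, $\mu(E\cap F)\ge\mu(E)\mu(F)$.*

*(c) (Minkowski–Hlawka and Lagrange; see Cassels, 1959.) For $d\ge2$ there is a lattice in $\mathbb R^d$ with minimum distance $1$ whose covolume is at most the volume of the unit ball. In any lattice with minimum distance $1$, two linearly independent vectors span a parallelogram of area at least $\sqrt3/2$.*

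*(d) (Tsybakov, 2009, Chapter 2.) Any test between two distributions $\mu_0$ and $\mu_1$ errs with probability at least $\frac14\exp(-\mathrm{KL}(\mu_0,\mu_1))$ under one of them.*
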